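# Polynomial Periods for Integer Hulls of Bidirected Graphs and of Matrices with Bounded Denominator

Claude

*Autonomous unpublished manuscript*

**Abstract**

The denominator of an integer $m\times n$ matrix $M$ is the least positive integer $D$ such that $\{x \mid Mx\le Db\}$ is integral for every integer vector $b$. It is at most two for the inequality system of a bidirected graph. We prove that if $K$ is a multiple of $D$ greater than $8m(nD)^3$, then the relaxation of $Mx\le b$ obtained by reading the slacks modulo $K$ is exactly the integer hull. Thus the integer hull has one description, linear in $x$ and $b$, on each residue class of right-hand sides. For bidirected graphs every even $K\ge 4m+2$ suffices, while $K\ge n-1$ can be necessary. We obtain extended formulations whose size is polynomial and independent of $b$ for bidirected graphs of bounded balanced width, and for matrices of bounded denominator and bounded incidence treewidth. We also show that any polynomially solvable class of constraint matrices of bounded denominator remains polynomially solvable when a fixed number of arbitrary integer columns is appended.

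## 1. Introduction

Gomory [11] showed that much of the integer hull of a polyhedron is governed by a finite group. For an integer $m\times n$ matrix $M$ and $b\in\mathbf Z^m$, put

$$P(b)=\{x\in\mathbf R^n\mid Mx\le b\},\qquad P_I(b)=\mathrm{conv}(P(b)\cap\mathbf Z^n). \tag{1.1}$$

The *denominator* $D$ of $M$ is the least positive integer such that $P(Db)=P_I(Db)$ for all $b\in\mathbf Z^m$. We call a positive integer $K$ a *period* of $M$ if, for each residue class of $\mathbf Z^m$ modulo $K$, there is one finite system of linear inequalities in $(b,x)$ that describes $P_I(b)$ for every $b$ in the class.

There is a natural candidate for such a system. For an integer vector $s$, let $[s]_K$ be the vector of its residues in $\{0,\dots,K-1\}$. Define

$$R_K(b)=\mathrm{conv}\{[b-Mp]_K\mid p\in\mathbf Z^n\}+\mathbf R^m_+, \tag{1.2}$$

$$Q_K(b)=\{x\in\mathbf R^n\mid b-Mx\in R_K(b)\}. \tag{1.3}$$

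The polyhedron $R_K(b)$ depends only on $[b]_K$, and $P_I(b)\subseteq Q_K(b)\subseteq P(b)$. For example, consider

$$x_1+x_2\le b_1,\qquad x_1+x_3\le b_2,\qquad x_2+x_3\le b_3. \tag{1.4}$$

If $b_1+b_2+b_3$ is odd, then $Q_2(b)$ requires the three slacks to sum to at least one. This is the odd circuit inequality.

Our starting point is the work of Ando [1] on fractional degree-two polytopes. He derives their half-integrality from a decomposition into ideals of a bidirected graph. He also shows that the system of a bidirected graph is integral for all integer right-hand sides and bounds exactly when the graph is balanced. Gerards and Schrijver [10] determined when one round of Chvátal cuts suffices for all right-hand sides. We ask how the integer hull depends on the right-hand side for an arbitrary bidirected graph, and more generally for an arbitrary matrix.

Wolsey [22] and Cook, Gerards, Schrijver and Tardos [6] showed that finitely many normal vectors serve for all $P_I(b)$. Cslovjecsek, Koutecký, Lassota, Pilipczuk and Polak [7] proved that integer feasibility is a polyhedral condition on suitable residue classes. Eisenbrand and Rothvoss [8] proved that every integer matrix has a period, and theirs is the closest earlier result. Their period comes from iterating the Chvátal closure and is designed for a fixed number of variables. Lassota and Ligthart [17] used convexity on parity classes in the special case of matching constraints. To our knowledge, no period polynomial in the dimensions was known for all matrices of denominator two, or even for all bidirected graphs.

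In Section 2, we prove the main theorem: $P_I(b)=Q_K(b)$ for every $b$ whenever $K$ is a multiple of $D$ greater than $8m(nD)^3$. The proof constructs an ordinary dual solution of the linear program that supports the *integer* value function on a whole residue class. In Section 3, we use ideals to lower the threshold to $4m+2$ for bidirected graphs, and show that no constant suffices. We also give compact formulations for bidirected graphs of bounded balanced width. Section 4 contains two applications to matrices of bounded denominator: compact formulations under bounded incidence treewidth, and integer programs with a fixed number of arbitrary additional columns. Both applications depend on the period being polynomial.

## 2. Denominators and Periods

We write $M_I$ for the submatrix with row set $I$, and $\mathbf 1_e$ for the unit vector of row $e$.

**Lemma 2.1:** *For a positive integer $N$, the following are equivalent.*

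(a) *$P(Nb)=P_I(Nb)$ for every $b\in\mathbf Z^m$.*

(b) *For every row set $I$ and $t\in\mathbf Z^I$, if $M_Ix=t$ has a real solution, then $M_Ix=Nt$ has an integer solution.*

(c) *$D$ divides $N$.*

*Moreover, $D$ divides the least common multiple of the nonzero subdeterminants of $M$.*

(Proof) Condition (b) puts an integer point in every minimal face of $P(Nb)$, which gives (a). Conversely, given $I$ and $t$ as in (b), put $b_I=t$ and take the other entries of $b$ large. The face of $P(Nb)$ defined by $M_Ix=Nt$ is then nonempty, and (a) gives an integer point in it.

By Cramer's rule, the stated least common multiple satisfies (b). Taking integer combinations of solutions shows that the numbers satisfying (b) are closed under multiples and greatest common divisors. Hence they are the multiples of $D$. □

Throughout this section, $\Delta$ is a positive integer such that either $\Delta\ge D$, or $\Delta$ bounds the absolute values of all subdeterminants of $M$. Put

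$$W=M\mathbf R^n,\qquad L=M\mathbf Z^n,\qquad \pi=n\Delta. \tag{2.1}$$

A nonzero vector of a subspace is *elementary* if its support is minimal.

**Lemma 2.2:** *Every elementary vector of $W$ is a positive multiple of some $g\in L$ with $\|g\|_\infty\le\Delta$. Every elementary vector of $W^\perp$ is a positive multiple of an integer vector $u$ with $\|u\|_1\le2\pi$. The same bounds hold for every row submatrix of $M$.*

(Proof) An elementary vector of $W^\perp$ is supported on a minimal dependent set of rows, so it has at most $n+1$ nonzero entries. It therefore suffices to bound the entries by $\Delta$ in both assertions. When $\Delta$ bounds the subdeterminants, this follows from Cramer's rule. Suppose that $\Delta\ge D$.

Scale an elementary $g\in W$ so that $\|g\|_\infty=|g_e|=1$. Let $I$ consist of $e$ and the rows where $g$ vanishes. By Lemma 2.1, some $g'\in L$ agrees with $Dg$ on $I$. The support of $g'-Dg$ is properly contained in that of $g$, so $Dg=g'\in L$.

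Scale an elementary $u\in W^\perp$ with support $I$ so that $\|u\|_\infty=|u_e|=1$. The rows in $I\setminus\{e\}$ are independent. For each $e'\in I\setminus\{e\}$, Lemma 2.1 gives an integer $x$ with $M_{I\setminus\{e\}}x=D\mathbf 1_{e'}$. Then $Du_{e'}=-u_e(Mx)_e$ is an integer. Thus $Du$ is integral.

Condition (b) of Lemma 2.1 and the bound on subdeterminants both pass to row submatrices. □

We call the vectors $g$ of Lemma 2.2 *circuits*. We use the standard conformal decomposition: every $v\in W$ can be written as

$$v=\sum_{i}\lambda_i g^i \tag{2.2}$$

with at most $n$ circuits $g^i$ and coefficients $\lambda_i>0$, where each nonzero entry of $g^i$ has the sign of the corresponding entry of $v$.

For $w\in\mathbf R^n$, define

$$Y=\{y\in\mathbf R^m_+\mid yM=w\},\qquad f(b)=\max\{\langle w,x\rangle\mid x\in P(b)\cap\mathbf Z^n\}, \tag{2.3}$$

where $f(b)=-\infty$ if there is no integer solution.

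**Theorem 2.3:** *Let $K$ be a multiple of $D$ with $K>8m(n\Delta)^3$. Suppose that $Y\ne\emptyset$, and let $b\in\mathbf Z^m$.*

(i) *If $f(b)$ is finite, there is $y\in Y$ such that*

$$f(b')\le f(b)+\langle y,b'-b\rangle\qquad\text{for all } b'\equiv b \pmod K. \tag{2.4}$$

(ii) *If $f(b)=-\infty$, there is $y\ge0$ with $yM=0$ such that $\langle y,b'-b\rangle>0$ whenever $b'\equiv b\pmod K$ and $f(b')$ is finite.*

*For rational $w$, such a vector $y$ can be computed in polynomial time from $M,w,b,\Delta$ and $f(b)$.*

(Proof) If $P(b)$ is empty, Farkas' lemma gives (ii). Otherwise, let $x^0$ maximize $\langle w,x\rangle$ over $P(b)$, and put $z=b-Mx^0$. Choose $y^0\in Y$ supported on the rows with $z_e=0$. The slack vectors of the integer solutions are the nonnegative vectors of $b+L$. For every $y\in Y$ we have

$$\langle w,x\rangle=\langle y,b\rangle-\langle y,b-Mx\rangle. \tag{2.5}$$

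*Step 1: We may assume that $0\le z_e\le\pi$ for every row.* This is the proximity argument of [6]. Suppose that an integer point satisfies all rows with $z_e\le\pi$, and let $s\in b+L$ be its full slack vector. Decompose $s-z$ as in (2.2), and put

$$\tilde s=s-\sum_i\lfloor\lambda_i\rfloor g^i\in b+L.$$

Each $\tilde s_e$ lies between $z_e$ and $s_e$, and $|\tilde s_e-z_e|\le\pi$. Hence $\tilde s\ge0$ and $\langle y^0,\tilde s\rangle\le\langle y^0,s\rangle$.

By (2.5), deleting the rows with $z_e>\pi$ therefore leaves $f(b)$ unchanged. It cannot decrease any $f(b')$. A vector $y$ for the smaller system, extended by zeros, thus serves for the original one. From now on all notation refers to the smaller system. We keep the constants $m,D,\Delta$, for which Lemma 2.1(b) and Lemma 2.2 remain valid.

*Step 2: Two dual vectors.* Call a row $e$ *free* if some nonnegative $g\in W$ has $g_e>0$, and *bound* otherwise.

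For each bound row $e$, Farkas' lemma gives a nonnegative elementary vector of $W^\perp$ that is positive at $e$. Scale these vectors as in Lemma 2.2, and let $u$ be their sum. Then

$$u\ge0,\qquad uM=0,\qquad u_e\ge1\ \ (e\text{ bound}),\qquad \langle u,b\rangle=\langle u,z\rangle\le2m\pi^2. \tag{2.6}$$

Since $u$ is orthogonal to $W$, it vanishes on the free rows.

For a free row $e$, linear programming duality gives

$$\mu_e:=\max\{y_e\mid y\in Y\}=\min\{\langle y^0,g\rangle\mid g\in W,\ g\ge\mathbf 1_e\}<\infty. \tag{2.7}$$

Choose one maximizer for each free row, and let $\bar y$ be their average. If there is no free row, put $\bar y=y^0$. Then $\bar y\in Y$, and $\bar y_e\ge\mu_e/m$ for every free $e$.

Decompose a minimizer in (2.7) conformally. Its circuits are nonnegative, so each has a nonnegative inner product with $y^0$. Hence one of them, say $h^e$, satisfies $h^e_e\ge1$ and $\langle y^0,h^e\rangle\le\mu_eh^e_e$. All vectors of $Y$ define the same linear function on $W$. We conclude that

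$$h^e\in L,\qquad h^e\ge0,\qquad 1\le h^e_e\le\Delta,\qquad \langle\bar y,h^e\rangle\le m\,\bar y_e\,h^e_e. \tag{2.8}$$

*Step 3: From a congruent right-hand side back to $b$.* Put $\tau=4m\pi^2$. Let $b'=b+Kt$ with $t\in\mathbf Z^m$, let $x\in P(b')\cap\mathbf Z^n$, and put $s=b'-Mx$. Assume in this step that $s_e\le\tau$ for every bound row. We show that $\langle u,b'\rangle=\langle u,b\rangle$, and that there is $s^*$ with

$$s^*\in b+L,\qquad s^*\ge0,\qquad\langle\bar y,s^*\rangle\le\langle\bar y,s\rangle. \tag{2.9}$$

Let $I=\{e\mid s_e\le\tau\}$, and let $J$ be its complement. All rows in $J$ are free. Observe that $Kt-(s-z)\in W$. If $u'$ is an elementary vector of $W^\perp$ supported in $I$ and scaled as in Lemma 2.2, then

$$K\,|\langle u',t\rangle|=|\langle u',s-z\rangle|\le2\pi\tau<K.$$

As $\langle u',t\rangle$ is an integer, it is zero. These vectors $u'$ span the linear dependencies among the rows of $M_I$, so $t_I$ lies in the column space of $M_I$. Since $D$ divides $K$, Lemma 2.1 gives an integer $d$ with $M_Id=Kt_I$. Therefore

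$$s'=b-M(x-d)\in b+L$$

agrees with $s$ on $I$. The support of $u$ lies in $I$, and so

$$\langle u,b'\rangle=\langle u,s\rangle=\langle u,s'\rangle=\langle u,b\rangle.$$

Next we bound the entries in $J$. Decompose $s'-z$ as in (2.2). If $g^i$ has a negative entry at some $e\in I$, then $\lambda_i\le z_e-s'_e\le\pi$. For every other $i$, subtract $\lfloor\lambda_i\rfloor g^i$ from $s'$. Call the result $s''\in b+L$.

Each entry of $s''$ lies between those of $z$ and $s'$. The subtracted vectors are nonnegative on $I$. All remaining coefficients are at most $\pi$, so $\|s''-z\|_\infty\le n\pi\Delta=\pi^2$. Consequently

$$0\le s''_e\le s_e\quad(e\in I),\qquad -\pi^2\le s''_e\le2\pi^2\quad(e\in J). \tag{2.10}$$

Finally, put

$$s^*=s''+\sum_{e\in J}\lceil\pi^2/h^e_e\rceil\,h^e.$$

This vector is nonnegative and belongs to $b+L$. By (2.8), the term added for $e$ increases the inner product with $\bar y$ by at most $m\bar y_e(\pi^2+\Delta)\le2m\pi^2\bar y_e$. Thus

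$$\langle\bar y,s^*\rangle\le\sum_{e\in I}\bar y_es_e+(2m+2)\pi^2\sum_{e\in J}\bar y_e\le\langle\bar y,s\rangle,$$

because $s_e>\tau\ge(2m+2)\pi^2$ on $J$. This proves (2.9).

*Step 4: Conclusion.* Let $b'\equiv b\pmod K$, let $x\in P(b')\cap\mathbf Z^n$, and put $s=b'-Mx$. If the assumption of Step 3 holds, then $f(b)$ is finite by (2.9), and (2.5) gives

$$\langle w,x\rangle\le f(b)+\langle\bar y,b'-b\rangle,\qquad\langle u,b'-b\rangle=0. \tag{2.11}$$

Otherwise $s_e>\tau$ for some bound row. Then $\langle u,b'\rangle=\langle u,s\rangle>\tau$, and weak duality and (2.6) give

$$\langle w,x\rangle\le\langle\bar y,b'\rangle,\qquad\langle u,b'-b\rangle\ge1. \tag{2.12}$$

If $f(b)=-\infty$, only (2.12) can occur, and $y=u$ proves (ii). If $f(b)$ is finite, put

$$y=\bar y+\bigl(\langle\bar y,b\rangle-f(b)\bigr)u.$$

The coefficient of $u$ is nonnegative, so $y\in Y$. Each of (2.11) and (2.12) implies $\langle w,x\rangle\le f(b)+\langle y,b'-b\rangle$. This proves (i).

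The construction of $y$ uses $O(m)$ linear programs. In particular, the elementary vector for a bound row $e$ is the primitive integer multiple of a vertex of $\{u'\ge0\mid u'M=0,\ u'_e=1\}$. □

**Theorem 2.4:** *If $K$ is a multiple of $D$ with $K>8m(n\Delta)^3$, then $P_I(b)=Q_K(b)$ for every $b\in\mathbf Z^m$. In particular, $K$ is a period of $M$.*

(Proof) Each generator $s=[b-Mp]_K$ of $R_K(b)$ is the slack vector of the integer solution $p$ for the right-hand side $b'=s+Mp\equiv b\pmod K$.

Suppose that $P_I(b)$ is empty. Theorem 2.3(ii), with $w=0$, gives $y\ge0$ with $yM=0$ and $\langle y,s\rangle>\langle y,b\rangle$ for all generators. This inequality then holds on $R_K(b)$, so $Q_K(b)$ is empty.

Otherwise $P_I(b)$ is a polyhedron with the same recession cone as $P(b)$. Hence $Y\neq\emptyset$ for every $w$ that is bounded above on it. Theorem 2.3(i) gives $y\in Y$ with $\langle y,s\rangle\ge\langle y,b\rangle-f(b)$ for all generators, and thus on $R_K(b)$. By (2.5), $\langle w,x\rangle\le f(b)$ holds on $Q_K(b)$. Therefore $Q_K(b)\subseteq P_I(b)$. □

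The divisibility assumption is necessary.

**Corollary 2.5:** *Every period of $M$ is a multiple of $D$, and the least period is at most $D+8m(n\Delta)^3$. If all subdeterminants are bounded by a constant, the least period is $O(mn^3)$.*

(Proof) Let $K$ be a period, let $b\in K\mathbf Z^m$, and let $x\in P(b)$. Both $(0,0)$ and $(Db,Dx)$ satisfy the linear system of the zero residue class. By convexity, so does $(b,x)$. Hence $P(b)=P_I(b)$, and $D$ divides $K$ by Lemma 2.1. The other assertions follow from Theorem 2.4 and Lemma 2.1. □

## 3. Periods and Integer Hulls for Bidirected Graphs

Let $G=(V,A;\partial)$ be a bidirected graph. Each arc has boundary $\partial a=\pm v\pm v'$, and a selfloop has boundary $\pm2v$. To include bounds on variables, we also allow *half-arcs*, with $\partial a=\pm v$. In this section $Mx\le b$ is the system

$$\langle\partial a,x\rangle\le b(a)\qquad(a\in A), \tag{3.1}$$

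so $n=|V|$ and $m=|A|$.

The denominator divides two. Indeed, solving a connected subsystem of equations along a spanning tree leaves one unknown, whose coefficient in each remaining equation is $0$, $\pm1$ or $\pm2$.

An *ideal* of an arc set $T$ is a vector $\chi\in\{0,\pm1\}^V$ with $\langle\partial a,\chi\rangle\le0$ for all $a\in T$. Every real solution of these homogeneous inequalities is a nonnegative combination of ideals [1, Theorem 2.3]. Half-arcs act as selfloops for this purpose.

Suppose that $P(b)\ne\emptyset$, and fix $w$ with $Y\ne\emptyset$. Let $x^0$ be a half-integral maximizer of $\langle w,x\rangle$ over $P(b)$. Let $T$ be the set of arcs tight at $x^0$, let $H=\{v\mid x^0(v)\notin\mathbf Z\}$, and let $T_H$ consist of the arcs of $T$ that meet $H$. Since $b$ is integral, an arc of $T_H$ is not a half-arc and has both ends in $H$.

Put $\gamma=\langle w,x^0\rangle-f(b)$ if $f(b)$ is finite, and $\gamma=1$ otherwise. For $\sigma\in\{\pm\frac12\}^H$, extended by zeros to $V$, put $s_a(\sigma)=-\langle\partial a,\sigma\rangle$. Finally, define the convex and subadditive function

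$$\rho(\xi)=\max\{\xi,-2m\xi\}. \tag{3.2}$$

The next lemma replaces the constraints by penalties proportional to a dual solution. Its overwriting operation is the one behind the persistency theorem of Nemhauser and Trotter [19].

**Lemma 3.1:** *There is $y\in Y$ supported on $T$ such that*

$$\sum_{a\in T_H}y_a\,\rho(s_a(\sigma))\ge\gamma\qquad\text{for every }\sigma\in\{\pm\tfrac12\}^H. \tag{3.3}$$

(Proof) For $a\in T_H$, let $\mu_a$ be the supremum of $y_a$ over the vectors of $Y$ supported on $T$. By averaging at most $m$ such vectors, we obtain $y$ with $y_a\ge\mu_a/m$ when $\mu_a$ is finite, and $y_a\ge\gamma$ otherwise.

Call $a\in T_H$ *violated* if $s_a(\sigma)=-1$. If a violated arc has $\mu_a=\infty$, then (3.3) holds. Assume that there is no such arc. For a violated arc $a$, duality gives

$$\mu_a=\min\{-\langle w,d\rangle\mid\langle\partial a',d\rangle\le0\ (a'\in T),\ \langle\partial a,d\rangle\le-1\}.$$

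Decompose a minimizer into ideals of $T$. Every ideal $\chi$ has $-\langle w,\chi\rangle\ge0$, so one of them satisfies

$$\langle\partial a,\chi\rangle<0,\qquad-\langle w,\chi\rangle\le2\mu_a\le2my_a.$$

Replace $\sigma(v)$ by $\chi(v)/2$ at each $v\in H$ with $\chi(v)\ne0$. If $a'\in T_H$ meets the support of $\chi$, its new slack lies between $0$ and $-\langle\partial a',\chi\rangle$. The other slacks on $T$ are unchanged. Thus $a$ is repaired and no new violation appears. Moreover, $\sum_{a'\in T_H}y_{a'}\max\{s_{a'}(\sigma),0\}$ grows by at most $-\langle w,\chi\rangle\le2my_a$.

Repeating this operation gives $\sigma^*$ with no violated arc, such that $\sum_{a\in T_H}y_as_a(\sigma^*)$ is at most the left side of (3.3). The integer point $x^0+\sigma^*$ satisfies all arcs of $T$. On any other arc its slack is an integer that is at least $\frac12-1$, so it is feasible. Its value is $\langle w,x^0\rangle-\sum_{a\in T_H}y_as_a(\sigma^*)$. Hence $f(b)$ is finite and (3.3) follows. □

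**Lemma 3.2:** *Let $K\ge4m+2$ be even. There is a random $K$-periodic map $\theta:\mathbf Z+\frac12\to\{\pm\frac12\}$ with the following property. For $p\in\mathbf Z^V$, define $\sigma^p(v)=\theta(p(v)-x^0(v))$ for $v\in H$. Then*

$$\mathbf E\,\rho(s_a(\sigma^p))\le[b(a)-\langle\partial a,p\rangle]_K\qquad(a\in T_H). \tag{3.4}$$

(Proof) Choose $\alpha$ uniformly from $\{1,\dots,K/2-1\}$. Within one period, let $\theta$ equal $\frac12$ on $(0,\alpha)\cup(K/2,K-\alpha)$, and $-\frac12$ elsewhere. Then $\theta(-q)=-\theta(q)$. Modulo $K$, the map jumps up at $0$ and $K/2$, and down at $\pm\alpha$. At any fixed integer, the expected value of $\rho$ on the jump is therefore either $1$ or $2m/(K/2-1)\le1$.

Write $\partial a=\epsilon v+\epsilon'v'$, put $q=\epsilon'(p(v')-x^0(v'))$, and let $r$ be the right side of (3.4). Since $a$ is tight, $-\epsilon(p(v)-x^0(v))\equiv q+r\pmod K$. Thus $s_a(\sigma^p)=\theta(q+r)-\theta(q)$, which is the sum of the jumps at $r$ consecutive integers. Subadditivity of $\rho$ gives (3.4). □

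We shall use the following criterion twice. Let $Q$ be a set with $P_I(b)\subseteq Q\subseteq P(b)$, where $P(b)\neq\emptyset$. To prove $Q=P_I(b)$, it suffices to show, for every $w$ with $Y\neq\emptyset$ and the corresponding $y$ of Lemma 3.1, that

$$\langle y,b-Mx\rangle\ge\gamma\qquad(x\in Q). \tag{3.5}$$

Indeed, the left side equals $\langle w,x^0-x\rangle$. If $P_I(b)\neq\emptyset$, then (3.5) says that $\langle w,x\rangle\le f(b)$ on $Q$. If $P_I(b)=\emptyset$, the choice $w=0$ shows that $Q=\emptyset$.

**Theorem 3.3:** *For the system (3.1), we have $P_I(b)=Q_K(b)$ for every $b\in\mathbf Z^A$ and every even $K\ge4m+2$.*

(Proof) We may assume that $P(b)\ne\emptyset$. Lemmas 3.1 and 3.2 give $\langle y,[b-Mp]_K\rangle\ge\gamma$ for all $p\in\mathbf Z^V$. Since $y\ge0$, (3.5) holds for $Q=Q_K(b)$. □

The period must grow with the dimension, although the denominator stays at two.

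**Proposition 3.4:** *For $n\ge3$, every period of the matrix with rows $x_i+x_j$ $(1\le i<j\le n)$ is at least $n-1$.*

(Proof) Let $K$ be a period and $m=n(n-1)/2$. An integer solution for the all-one vector $b=\mathbf 1$ has at most one positive coordinate. Hence $\sum_ix_i\le1$ is valid for $P_I(\mathbf 1)$.

For each pair $e$, the characteristic vector of $e$ is a solution for $\mathbf 1+K\mathbf 1_e$, with coordinate sum $2$. The vector $(1-K,-K,\dots,-K)$ is a solution for $(1-2K)\mathbf 1$, with coordinate sum $1-nK$. Give each of the first $m$ pairs $(b,x)$ the weight $2/(2m+1)$, and the last one the weight $1/(2m+1)$. The average right-hand side is $\mathbf 1$, so the average solution lies in $P_I(\mathbf 1)$. This gives $4m+1-nK\le2m+1$, that is, $K\ge n-1$. □

Ignoring half-arcs, a bidirected graph is *balanced* if changing the signs of some vertices makes every boundary of the form $v-v'$. This is Harary's characterization [13].

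We say that $G$ has *balanced width* at most $k$ if it has a tree-decomposition in which every bag $B_t$ contains a set $S_t$ such that:

- $|S_t|\le k$;
- $B_t\setminus S_t$ induces a balanced graph;
- $B_t\setminus S_t$ shares at most one vertex with each other bag.

This is the signed version of the bipartite treewidth of Jaffke, Morelle, Sau and Thilikos [14]. It covers the graphs of treewidth less than $k$, and the graphs that become balanced after deleting $k$ vertices.

An *extended formulation* of a polyhedron is a linear system whose solution set projects onto it. Its *size* is the number of inequalities. We use the usual gluing fact: probability distributions on the bags of a tree-decomposition that agree on the intersections of adjacent bags are marginals of one joint distribution. To obtain it, sample from the root outwards, conditioning on each intersection.

**Theorem 3.5:** *If $G$ has balanced width at most $k$, then for every $b\in\mathbf Z^A$ the integer hull of (3.1) has an extended formulation of size $O((n^2+m)(4m+2)^{k+2})$.*

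(Proof) Put $K=4m+2$. By merging any bag into a neighbour that contains it, we may assume that there are at most $n$ bags. Assign each arc $a$ to a bag $B_t$ containing its ends, and let $X_a$ consist of $S_t$ and these ends.

For each of the sets $X_a$ and $S_t\cup\{v\}$ $(v\in B_t)$, introduce variables forming a probability distribution on its assignments of residues modulo $K$. Require any two of these local distributions to agree on the intersection of their sets. Also require

$$b(a)-\langle\partial a,x\rangle\ge\mathbf E\,[b(a)-\langle\partial a,p\rangle]_K\qquad(a\in A), \tag{3.6}$$

where $p$ follows the distribution on $X_a$. This is a linear system of the stated size. Its projection $Q$ satisfies $P_I(b)\subseteq Q\subseteq P(b)$. We may assume that $P(b)\ne\emptyset$, and we verify (3.5).

Take a solution of the system, and fix an outcome of $\theta$. The map $p\mapsto\sigma^p$ acts on each coordinate separately. It therefore turns the local distributions into consistent local distributions of $\{\pm\frac12\}$-values on the vertices in $H$. In what follows, all vertex sets are intersected with $H$.

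For each bag $B_t$ we construct a distribution on the whole bag. Change signs so that $B_t\setminus S_t$ induces an ordinary directed graph. Sample $\sigma$ on $S_t$ from its local distribution. For $v\in B_t\setminus S_t$, let $\bar\sigma(v)$ be the conditional mean given this sample. Choose one uniform threshold $\xi\in(-\frac12,\frac12)$, and put $\sigma(v)=\frac12$ exactly when $\bar\sigma(v)>\xi$.

This preserves the distribution on each $S_t\cup\{v\}$. Hence it preserves $\mathbf E\rho(s_a)$ for every arc of $T_H$ assigned to the bag that has an end in $S_t$. Consider an assigned arc of $T_H$ with both ends outside $S_t$. Given the sample on $S_t$, its slack keeps its mean and does not take both signs. Its conditional expected penalty is thus $\rho$ of that mean. By Jensen's inequality, this is at most its conditional expected penalty in the local distribution.

The intersection of adjacent bags $B_t,B_{t'}$ lies in some $S_t\cup\{v\}$ and in some $S_{t'}\cup\{v'\}$. The bag distributions therefore agree there, and they glue to a distribution on $\{\pm\frac12\}^H$. By Lemma 3.1, the local expectations satisfy $\sum_{a\in T_H}y_a\mathbf E\rho(s_a)\ge\gamma$. Averaging over $\theta$ and applying (3.4) and (3.6), we obtain (3.5). □

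Stable set polytopes of graphs without two disjoint odd cycles also have compact formulations [5]. These graphs can have unbounded balanced width, and we do not settle the case of arbitrary right-hand sides for them.

## 4. Two Applications

We return to an arbitrary integer matrix $M$. Its *incidence graph* has the rows and columns as vertices, with an edge for each nonzero entry. Bounded treewidth is known to give extended formulations whose size is polynomial in the ranges of the variables; see Kolman and Koutecký [16]. Theorem 2.4 removes the dependence on the ranges when the denominator is bounded.

**Theorem 4.1:** *Suppose that $M$ has denominator $D$ and that its incidence graph has treewidth at most $k$. For every $b\in\mathbf Z^m$, the polyhedron $P_I(b)$ has an extended formulation of size $O((m+n)(9mn^3D^3)^{3k+3})$.*

(Proof) Apply Theorem 2.4 with $K=9mn^3D^3$. It suffices to give an extended formulation of the convex hull in (1.2).

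Take a rooted tree-decomposition of the incidence graph of width at most $k$, with $O(m+n)$ nodes and at most two children per node. Assign each nonzero entry $M_{ej}$ to one bag containing $e$ and $j$. Introduce a residue $p_j$ for each column. For each node $t$ and each row $e$ in its bag, introduce a residue $q_{t,e}$. Require $q_{t,e}$ to be congruent to the sum of the terms $M_{ej}p_j$ assigned to $t$ and the values $q_{t',e}$ at the children $t'$ whose bags contain $e$.

Associate with $t$ the residues of the rows and columns in its bag, together with these residues of its children. They are at most $3(k+1)$ in number, and the nodes associated with any one residue form a subtree. At each node take a probability distribution on the assignments satisfying its congruences. Require adjacent distributions to agree on their shared residues.

By gluing, these families are exactly the marginals of distributions of $p\in(\mathbf Z/K\mathbf Z)^n$. At the highest bag $t$ containing row $e$, we have $q_{t,e}\equiv(Mp)_e$. Thus $\mathbf E[b-Mp]_K$ is a linear function of the local distributions, and its range is the required convex hull. □

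For example, consider a system $Ex=c$, $l\le x\le u$ with integer data, where the entries of $E$ and its primal or dual treedepth are bounded. This includes $n$-fold, tree-fold, two-stage and multistage programs with bounded block sizes, depth and entries. The incidence treewidth is bounded. Brand, Koutecký and Ordyniak [3] bounded the denominators in the inverses of nonsingular submatrices of such matrices $E$, so $D$ is bounded by Lemma 2.1. These integer hulls therefore have polynomial-size formulations, however large $c,l,u$ may be.

Our second application concerns the problem

$$\max\{\langle w,x\rangle+\langle v,t\rangle\mid Mx+Ut\le b,\ x\in\mathbf Z^n,\ t\in\mathbf Z^k\}. \tag{4.1}$$

All data are integers written in binary, and $U$ is unrestricted. As in [7], [8] and [17], we enumerate the residues of $t$. Theorem 2.3 makes the number of classes polynomial and supplies a cutting plane at each integer point. The following search procedure is in essence that of Oertel, Wagner and Weismantel [20].

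**Lemma 4.2:** *Fix $k$. Let $C\subseteq\mathbf R^k$ be a given rational polytope and let $F\subseteq C\cap\mathbf Z^k$. Suppose that, for any $t\in C\cap\mathbf Z^k$, an oracle either confirms $t\in F$, or returns a rational vector $h$ of polynomial size with $\langle h,t'-t\rangle>0$ for all $t'\in F$. Then in oracle-polynomial time we can find a point of $F$ or show that $F$ is empty.*

(Proof) We use induction on $k$; the case $k=0$ needs at most one query. While $C$ has volume at least one, compute its centroid $c$. Use Lenstra's algorithm [18] to seek an integer point $t$ in $(C+c)/2$, and query it if it exists. We are finished if $t\in F$ or $h=0$. Otherwise, intersect $C$ with $\{t'\mid\langle h,t'-t\rangle\ge0\}$.

Write $t=(q+c)/2$ with $q\in C$. The body $(C+q)/2\subseteq C$ has centroid $t$. By Grünbaum's theorem [12], each side of a hyperplane through the centroid contains more than a third of the volume of that body. The cut thus removes at least a fraction $2^{-k}/3$ of the volume of $C$. So there are polynomially many cuts, each of polynomial size.

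When the process stops, either $(C+c)/2$ has no integer point, or $C$ has volume less than one. In the latter case some translate of $C$ has no integer point. In both cases the flatness theorem bounds the lattice width of $C$ by a function of $k$. A direction of least width can be computed by Lenstra's algorithm from the vertices of $C$. Hence the integer points of $C$ lie on a bounded number of known hyperplanes, and we apply induction to each. □

**Theorem 4.3:** *Fix $k$ and $D$. If the denominator of $M$ divides $D$, then (4.1) can be solved in polynomial time with an oracle for the integer programs $\max\{\langle w',x\rangle\mid Mx\le b',\ x\in\mathbf Z^n\}$.*

(Proof) First solve the linear relaxation of (4.1). If it is infeasible, so is (4.1). If it is unbounded, then (4.1) is unbounded exactly when it is feasible, and we replace the objective by zero. We may therefore assume that the relaxation has a finite optimum, so $Y\ne\emptyset$. If (4.1) is feasible, it has an optimal solution of polynomial size [21, Chapter 17]. By binary search, it suffices to look for a solution of value at least a given integer $\beta$, with $t$ in a box of polynomial encoding length.

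Put $K=9mn^3D^3$. For each of the $K^k$ vectors $r\in\{0,\dots,K-1\}^k$, write

$$t=r+Kq,\qquad b_q=b-U(r+Kq).$$

All vectors $b_q$ are congruent modulo $K$. Let $F$ be the set of $q\in\mathbf Z^k$ for which $t$ lies in the box and $f(b_q)+\langle v,t\rangle\ge\beta$.

For a query $q$ with $t$ in the box, one oracle call computes $f(b_q)$ and decides whether $q\in F$. If $q\notin F$, compute the vector $y$ of Theorem 2.3 for $b_q$. If $f(b_q)=-\infty$, put $h=-yU$; otherwise put $h=v-yU$. Parts (ii) and (i) of that theorem, respectively, give $\langle h,q'-q\rangle>0$ for every $q'\in F$. Lemma 4.2 now applies, and $K^k$ is polynomial. □

**Corollary 4.4:** *For fixed $k$ and arbitrary integer $U$, problem (4.1) is solvable in polynomial time in each of the following cases.*

(a) *$M$ has rank $n$, and its $n\times n$ subdeterminants are at most two in absolute value.*

(b) *$M$ has at most two nonzero entries in each row, and its subdeterminants are bounded by a constant.*

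(c) *$M$ is the $\{0,\pm1\}$ edge-vertex incidence matrix of a signed graph of bounded odd-cycle-packing-treewidth, in the sense of [4].*

(Proof) The denominator divides two in (a), as one sees by extending independent rows to a row basis and applying Lemma 2.1. It is bounded in (b) by Lemma 2.1, and divides two in (c). Integer programs with matrix $M$ are polynomially solvable in the three cases by [2], [9] and [4, Theorem 1.3], respectively. Apply Theorem 4.3. □

Kober [15] allows a fixed number of additional rows as well as columns in case (b), provided that the whole matrix has bounded subdeterminants. Corollary 4.4 allows only columns, but places no restriction on their entries.
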